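# LIMITS OF THE ORACLE RATE FOR COX'S MODEL AND THE GAMMA FRAILTY MODEL WITH TIME-DEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Li (2002) proved oracle properties for Cox's model and the gamma frailty model with a fixed number of covariates. We ask how many covariates can be allowed before no procedure attains the oracle's root-$n$ rate uniformly. The target is the coefficient, bounded away from zero, of a randomized binary treatment. There are $d$ further external, time-dependent, sub-Gaussian covariates, at most $s$ of them active, with $s\log d=o(n)$. Censoring occurs only at the end of the study. For Cox's model with $d\ge s^3$, the minimax rate is shown to be $n^{-1/2}+n^{-1/3}(s\log d/n)^{1/3}$. For $n$ groups of size $J$ sharing a gamma frailty, with variance in a compact subset of $(0,\infty)$, we attain the rate
$$n^{-1/2}+n^{-1/3}(s\log d/n)^{J/3}.$$
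This rate is minimax when $s$ is bounded and covariates may be dependent within groups. In that case the oracle rate is attainable if and only if $\log d=O(n^{1-1/(2J)})$. In particular, an unobserved shared frailty can make a treatment effect easier to estimate by a power of $n$.

*Key words and phrases.* Cox's model, gamma frailty, higher-order orthogonality, minimax lower bound, oracle property.

## 1. Introduction.

A variable selection procedure is often judged against an oracle who knows which covariates matter. For a fixed number $d$ of covariates, Fan and Li (2002) showed that nonconcave penalized likelihood matches this oracle in Cox's model and, given a quadratic expansion of the profile likelihood, in the gamma frailty model. Their conclusions for the two models have the same form. We show that the two models have different limits when $d$ grows.

Bradic, Fan and Jiang (2011) extended the oracle property for Cox's model to exponentially many covariates, assuming that the nonzero coefficients are not too small. Without such an assumption, estimators that select consistently have poor worst-case risk [Leeb and Pötscher (2008)]. Estimation rates for the whole coefficient vector were obtained by Huang et al. (2013) and, in parametric gamma frailty models, by Reeder, Lu and Haneuse (2023). A single Cox coefficient can still be estimated at the root-$n$ rate, as shown by Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021). Their conditions imply $s\log d=o(\sqrt n)$, where $s$ is the number of active covariates. Fan, Gao, Li and Lv (2026) treat the same problem with a cross-fitted score that is nearly orthogonal to first order.

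In linear regression there is a barrier at $s\log d\asymp\sqrt n$ [Cai and Guo (2017)]. It comes from unknown correlation between the covariate of interest and the others, and randomization removes it. Hazard models have a second difficulty, since omitted covariates bias a hazard ratio even under randomization [Gail, Wieand and Piantadosi (1984)]. A covariate too weak to be found among many candidates is in effect omitted, although it has been recorded.

We determine the cost of this difficulty for a nonzero randomized treatment effect, with time-dependent covariates and end-of-study censoring. In Cox's model, with $d\ge s^3$, the root-$n$ rate is lost beyond $s\log d\asymp\sqrt n$, even when the covariates are independent Gaussian processes with known law. In the gamma frailty model with groups of size $J$, it survives up to $s\log d\asymp n^{1-1/(2J)}$. This threshold is exact for bounded $s$, if covariates may be dependent within groups. Under the same conditions we find the minimax rate beyond each threshold. To our knowledge these rates, and their dependence on group size, are new.

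Several of the tools have precedents. Estimating equations that are insensitive to nuisance parameters to high order appear in Waterman and Lindsay (1996), Robins et al. (2008), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Here we give an explicit equation of this kind and prove that its rate cannot be improved. Short durations were used to overcome unobserved heterogeneity by Horowitz (1999). The weak covariates are hidden by a second-moment argument, as in Ingster, Tsybakov and Verzelen (2010). The main new construction is a covariate process that exactly imitates a change in the treatment effect, except for very early failures.

Section 2 defines the benchmark. Section 3 describes the estimator and states the theorems, and Section 4 illustrates them. All proofs are in Section 5.

## 2. Oracle rates without a minimum signal.

Let $\beta$ be a scalar parameter on a sequence of models $\mathcal P_n$. A rate $\rho_n$ is *attainable* if some estimator satisfies
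$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P\{|\hat\beta-\beta|>M\rho_n\}=0 .$$
It is the *minimax rate* if, in addition, for some $c>0$ and all large $n$,
$$\inf_{\hat\beta}\sup_{P\in\mathcal P_n}P\{|\hat\beta-\beta|\ge c\rho_n\}\ge 1/3. \tag{2.1}$$
The infimum is over all estimators, whether or not they select variables.

Any uniform version of the oracle property would make $n^{-1/2}$ attainable. In a linear model with randomized treatment and bounded response variance, the difference of the two sample means achieves this for every $d$. We ask when it can be achieved in hazard models.

## 3. Hazard models with many covariates.

The data consist of $n$ independent and identically distributed groups of fixed size $J$. Subject $j$ of a group has a treatment $x_j\in\{0,1\}$ and a covariate process $\mathbf w_j(t)\in\mathbb R^d$, $0\le t\le1$. Given the treatments, the covariates and a frailty $u$, the survival times $T_1,\dots,T_J$ are independent with hazards
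$$u\,h_0(t)\exp\{\beta x_j+\boldsymbol\gamma^T\mathbf w_j(t)\}. \tag{3.1}$$
The $x_j$ are fair coin tosses, and $x_1,\dots,x_J$, $u$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_J)$ are mutually independent. The processes $\mathbf w_1,\dots,\mathbf w_J$ may depend on one another. We observe $\mathbf w$ on all of $[0,1]$, together with
$$O=(x_j,Z_j,\delta_j)_{j\le J},\qquad Z_j=\min(T_j,1),\quad \delta_j=1\{T_j\le1\}.$$

In the *frailty model*, $u$ is gamma with mean $1$ and unknown variance $1/\alpha$. Its Laplace transform is $\psi(z)=(1+z/\alpha)^{-\alpha}$. In *Cox's model*, $J=1$, $u\equiv1$ and $\psi(z)=e^{-z}$. For that model, read $1/\alpha$ as $0$ and omit everything concerning the estimation of $\alpha$. Write
$$\theta=e^\beta,\qquad \Lambda_j(t)=\int_0^th_0(t')\exp\{\boldsymbol\gamma^T\mathbf w_j(t')\}\,dt'.$$

Fix a constant $K\ge20$.

**CONDITIONS.**

A. Both $|\beta|$ and $\alpha$ lie in $[1/K,K]$. The vector $\boldsymbol\gamma$ has at most $s$ nonzero entries, and $\|\boldsymbol\gamma\|\le K$.

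B. The supremum norm and the total variation of $\log h_0$ on $[0,1]$ are at most $K$.

C. The covariate paths are left-continuous with right limits. For all $j$, $t$ and $\mathbf v\in\mathbb R^d$,
$$E\exp\{\mathbf v^T\mathbf w_j(t)\}\le\exp(K\|\mathbf v\|^2),\qquad E\{\mathbf v^T\mathbf w_j(t)\}^2\ge\|\mathbf v\|^2/K .$$

Throughout, $d\ge2$ and $1\le s\le d$ may depend on $n$, and $s\log d/n\to0$. Put
$$\rho_n(s)=n^{-1/2}+n^{-1/3}(s\log d/n)^{J/3}.$$

### 3.1. *Preliminary estimates.*

Let
$$\varepsilon=\max\{(s\log d/n)^{1/2},\,n^{-1/(4J)}\},\qquad \tau=\tau_0(n\varepsilon^{4J})^{-1/3},$$
where $\tau_0$ is a small constant depending on $J$ and $K$. Then, for large $n$,
$$\tau\varepsilon^{2J}\asymp(n\tau)^{-1/2}\asymp\rho_n(s),\qquad n\tau\varepsilon^3\ge\tau_0n^{1/4}. \tag{3.2}$$

Divide the groups into three nearly equal parts. In the first two parts, use only subject 1 of each group and that subject's marginal likelihood given $(x_1,\mathbf w_1)$.

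On the first part, maximize the likelihood over a smallest $\varepsilon$-net of the parameters allowed by A and B. Distance is Euclidean for $(\beta,\alpha,\boldsymbol\gamma)$ and $L^2[0,1]$ for $\log h_0$. Call the result $(\tilde\beta,\tilde\alpha,\tilde{\boldsymbol\gamma},\tilde h)$.

On the second part, censor at $\tau$ and hold $(\tilde\beta,\tilde\alpha,\tilde{\boldsymbol\gamma})$ fixed. Maximize over a smallest $\varepsilon\sqrt\tau$-net, in $L^2[0,\tau]$, of the functions $\log h_0$ allowed by B. Replace $\tilde h$ on $[0,\tau]$ by the result. Let $\tilde\Lambda_j$ be $\Lambda_j$ computed from $\tilde h$ and $\tilde{\boldsymbol\gamma}$.

### 3.2. *Estimating equations.*

For $\kappa\in\{\tau,1\}$, set $t_1=\kappa$, $t_2=\dots=t_J=1$ and $\ell_j=\tilde\Lambda_j(t_j)$. Let $I$ indicate the event that $1/K_1\le\ell_j/t_j\le K_1$ for all $j$, where $K_1$ is a large constant depending on $J$ and $K$. Define
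$$(a_0,a_1,a_2)=(0,1,\theta),\qquad c_k=\prod_{k'\ne k}(a_k-a_{k'})^{-1},$$
$$Y_{j0}=1,\qquad Y_{jk}=1-2\cdot1\{x_j=k-1,\ T_j\le t_j\}\quad(k=1,2).$$
The estimating function is
$$m_\kappa(\theta,\alpha)=I\sum_{k\in\{0,1,2\}^J}\Big(\prod_jc_{k_j}Y_{jk_j}\Big)\Big(1+\frac1\alpha\sum_ja_{k_j}\ell_j\Big)^{\alpha+2J-1}. \tag{3.3}$$
For Cox's model the last factor is $\exp(a_{k_1}\ell_1)$.

At the true parameter, $\prod_jY_{jk_j}$ has conditional mean $\psi\{\sum_ja_{k_j}\Lambda_j(t_j)\}$ given $\mathbf w$. The last factor in (3.3) turns this mean into a polynomial of degree $2J-1$ in the $a_{k_j}$, up to an error of order $2J$ in the differences $\ell_j-\Lambda_j(t_j)$. The weights $c_k$ take a second divided difference in each of the $J$ variables, and so remove the polynomial.

Let $\bar m_\kappa$ be the average of $m_\kappa$ over the third part of the sample. Let $\Theta$ be the set on which $|\log\theta|$ and $\alpha$ lie in $[1/(2K),2K]$. Take $(\hat\theta,\hat\alpha)$ to be the solution in $\Theta$ of
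$$\bar m_\tau(\theta,\alpha)=\bar m_1(\theta,\alpha)=0$$
nearest to the preliminary estimate. If there is none, keep the preliminary estimate. For Cox's model use only $\bar m_\tau$. Put $\hat\beta=\log\hat\theta$.

### 3.3. *Minimax rates.*

**THEOREM 3.1.** *In Cox's model, and in the frailty model with any fixed $J\ge1$, we have $\hat\beta-\beta=O_P\{\rho_n(s)\}$, uniformly over all distributions satisfying Conditions A–C.*

The estimator uses $s$ and $K$, but not the law of $\mathbf w$. The next theorem shows that one weak covariate is enough to force this rate when $s$ is bounded. By a *column* we mean one coordinate of $\mathbf w$, taken over all $J$ subjects and all times.

**THEOREM 3.2.** *Consider either model, with $\alpha$ fixed and known.*

(i) *For each large $n$ there is a law of $\mathbf w$ satisfying Condition C, with independent columns and continuous coordinate paths bounded by $3$, for which (2.1) holds with $\rho_n=\rho_n(1)$. This law is known to the estimator, and the supremum is over parameters satisfying A and B with $s=1$.*

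(ii) *The coordinate paths can also be made Lipschitz, with an absolute constant, if $\rho_n(1)$ is replaced by*
$$n^{-1/2}\{1+n(\log d/n)^{2J}\}^{1/(4J+6)}.$$

For Cox's model the lower bound extends to growing sparsity, and hence to polynomial dimension.

**THEOREM 3.3.** *In Cox's model, suppose that $d\ge s^3$. Let the coordinates of $\mathbf w_1$ be independent stationary Ornstein–Uhlenbeck processes with mean $0$, variance $1$ and a suitable known correlation time, depending on $(n,s,d)$. Then (2.1) holds with $\rho_n=\rho_n(s)$, the supremum being over parameters satisfying A and B.*

The three theorems combine as follows.

**COROLLARY 3.4.** *Under Conditions A–C, the minimax rate for $\beta$ is $\rho_n(s)$ in either model when $s$ is bounded, and in Cox's model whenever $d\ge s^3$. In these cases the root-$n$ rate is attainable if and only if*
$$s\log d=O(n^{1-1/(2J)}).$$
*For bounded $s$, this threshold is unchanged if the coordinate paths must be bounded and Lipschitz, with sufficiently large fixed constants.*

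For bounded $s$, an oracle who knows the support of $\boldsymbol\gamma$ faces a problem of bounded dimension, and attains the root-$n$ rate by Theorem 3.1. Thus the whole loss is due to not knowing which covariates are active.

## 4. Examples and scope.

**EXAMPLE 1.** Suppose that $s\log d\asymp n^a$. Then $\rho_n(s)\asymp n^{-e}$, with $e=\min[1/2,\{1+J(1-a)\}/3]$. Table 1 lists some values. They are attainable for every $s$, and optimal in the cases covered by Corollary 3.4.

TABLE 1. *The exponent $e$*

| Model | $a=1/2$ | $a=3/4$ | $a=5/6$ | $a=9/10$ |
|---|---|---|---|---|
| Cox | 1/2 | 5/12 | 7/18 | 11/30 |
| Frailty, $J=2$ | 1/2 | 1/2 | 4/9 | 2/5 |
| Frailty, $J=3$ | 1/2 | 1/2 | 1/2 | 13/30 |
| Frailty, $J=5$ | 1/2 | 1/2 | 1/2 | 1/2 |

**EXAMPLE 2.** Take $2n$ subjects with the Gaussian covariates of Theorem 3.3, $d=n^3$ and $s\asymp n^{3/4}/\log n$. Under Cox's model, no estimator has worst-case error of smaller order than $n^{-5/12}$. Now keep the same covariates, and let the subjects form $n$ pairs, each sharing a gamma frailty with unknown $\alpha\in[1/K,K]$. The error of $\hat\beta$ is then $O_P(n^{-1/2})$.

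The gain is not uniform as $\alpha\to\infty$. By (5.7) below, the sensitivity of the estimating equation to $\theta$ contains the factor $\alpha^{-2(J-1)}$.

The results have the following limits.

- For $J\ge2$, the lower bound uses covariates that are dependent within groups. Theorem 3.3 of Fan and Li (2002) assumes independence within groups given the frailty. Our upper bound covers independent covariates, but may not be sharp for them.
- In the frailty model with $s\to\infty$, the two bounds can differ by a factor $s^{J/3}$.
- The lower bounds use time dependence. They make no claim about time-fixed covariates.
- The search in Section 3.1 is not computationally practical. Any preliminary estimate that satisfies Lemma 5.1, with $\|\tilde{\boldsymbol\gamma}\|$ and $|\log\tilde h|$ at most $K$, may replace it.

## 5. Proofs.

Constants $c,C>0$ depend only on $J$ and $K$ unless indicated otherwise. All $O_P$ statements are uniform over Conditions A–C. Condition C gives $E\mathbf w_j(t)=0$ and $\|\mathbf v^T\mathbf w_j(t)\|_q\le C_q\|\mathbf v\|$. It also bounds every positive and negative moment of $h_0(t)\exp\{\boldsymbol\gamma^T\mathbf w_j(t)\}$.

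**LEMMA 5.1.** *The estimates $\tilde\beta$ and $\tilde\alpha$ have error $O_P(\varepsilon)$. With norms taken over a new group,*
$$\max_{j\le J}\ \max_{t\in\{\tau,1\}}\ t^{-1}\|\tilde\Lambda_j(t)-\Lambda_j(t)\|_{2J}=O_P(\varepsilon). \tag{5.1}$$

PROOF. Take two parameter values satisfying A and B, and mark the second with a star. Put $\lambda(t)=h_0(t)\exp\{\boldsymbol\gamma^T\mathbf w_1(t)\}$ and
$$e(t)=|\beta-\beta^*|+|\alpha-\alpha^*|+\|\boldsymbol\gamma-\boldsymbol\gamma^*\|+|\log h_0(t)-\log h_0^*(t)|.$$
The inequalities of Hölder and Minkowski give
$$\|\log\lambda(t)-\log\lambda^*(t)\|_q\le C_qe(t),\qquad \|\Lambda_j(t)-\Lambda_j^*(t)\|_q\le C_q\int_0^te. \tag{5.2}$$
Let $\mathrm{KL}_\kappa$ and $H_\kappa^2=\int(\sqrt p-\sqrt{p^*})^2$ be the Kullback–Leibler divergence and the squared Hellinger distance for subject 1, censored at $\kappa$. We claim that
$$\mathrm{KL}_\kappa\le C\int_0^\kappa e^2,\qquad |\beta-\beta^*|+|\alpha-\alpha^*|\le CH_1, \tag{5.3}$$
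$$\kappa\|\boldsymbol\gamma-\boldsymbol\gamma^*\|^2+\int_0^\kappa\log^2(h_0/h_0^*)\le C(H_\kappa^2+\kappa|\alpha-\alpha^*|^2). \tag{5.4}$$

Given $(x_1,\mathbf w_1)$, the hazard of $T_1$ is $\mu=\theta^{x_1}\lambda/(1+\theta^{x_1}\Lambda_1/\alpha)$. With $D=\log(\mu/\mu^*)$,
$$\mathrm{KL}_\kappa\le E\int_0^\kappa\mu\,\{\exp(-D)-1+D\}\le E\int_0^\kappa(\mu+\mu^*)D^2 .$$
By (5.2), $\|D(t)\|_4\le C\{e(t)+\int_0^\kappa e\}$. The first part of (5.3) follows.

For the second part, let $S_x(t)$ be the survival function given $x_1=x$ and $\mathbf w_1$. The conditional Hellinger distance bounds $\sup_t|S_x-S_x^*|$. Also $E\Lambda_1(1)^{-1}\le C$, by Jensen's inequality. Markov's inequality therefore gives a path $\mathbf w_1$ on which $\Lambda_1(1)\ge c$ and $\sup_{x,t}|S_x-S_x^*|\le CH_1$.

On this path $S_1=\Gamma_{\theta,\alpha}(S_0)$, where $\Gamma_{\theta,\alpha}(z)=\psi\{\theta\psi^{-1}(z)\}$, and $S_0$ covers a fixed interval $[1-c',1]$ with $0<c'\le1/2$. Hence $|\Gamma_{\theta,\alpha}-\Gamma_{\theta^*,\alpha^*}|\le CH_1$ on that interval. Now
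$$\Gamma_{\theta,\alpha}'(1)=\theta,\qquad \Gamma_{\theta,\alpha}''(1)=\theta(\theta-1)(1+1/\alpha).$$
So the smooth map $(\theta,\alpha)\mapsto\Gamma_{\theta,\alpha}\in C[1-c',1]$ and its differential are injective for $\theta\ne1$. Its inverse is therefore Lipschitz on the image of the compact parameter set. This proves (5.3).

For (5.4), the conditional density of $T_1$ when $x_1=0$ is $f=\lambda S_0^{1+1/\alpha}$. Let $\mathcal E_t$ be the event that $\lambda(t),\lambda^*(t)\in[1/M,M]$ and $\Lambda_1(1),\Lambda_1^*(1)\le M$. On this event, $X_t=\log\{\lambda(t)/\lambda^*(t)\}$ satisfies
$$|X_t|\le C_M\big(|\sqrt f-\sqrt{f^*}|(t)+|S_0-S_0^*|(t)+|\alpha-\alpha^*|\big).$$
Condition C gives
$$EX_t^2\ge\log^2(h_0/h_0^*)(t)+\|\boldsymbol\gamma-\boldsymbol\gamma^*\|^2/K,\qquad EX_t^4\le C(EX_t^2)^2.$$
Since $P(\mathcal E_t^c)\le C/M$, a large fixed $M$ makes $E(X_t^2;\mathcal E_t)\ge EX_t^2/2$. Integration over $[0,\kappa]$ yields (5.4).

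We next recall a standard bound for maximum likelihood over a finite set $\mathcal F$ [compare Barron and Cover (1991)]. Suppose that there are $N$ observations, that $\max(1,\log|\mathcal F|)\le N\eta^2$, and that some member of $\mathcal F$ has divergence at most $\eta^2$ from the truth. The positive part of minus its log-likelihood ratio has mean at most $N\eta^2+1$. So its likelihood ratio is at least $\exp(-MN\eta^2/2)$, except with probability $4/M$. A member with $H^2\ge M\eta^2$ reaches that level with probability at most $\exp(-MN\eta^2/4)$, by Markov's inequality for the square root of the ratio. A union bound shows that the maximizer has Hellinger error $O_P(\eta)$.

The functions in B have $L^2$ entropy at most $C/\varepsilon$ at radius $\varepsilon$. This follows from the same bound for bounded monotone functions [van der Vaart and Wellner (1996), Theorem 2.7.5]. Thus the first net has log-cardinality at most
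$$C\{s\log d+s\log(1/\varepsilon)+1/\varepsilon\}\le Cn\varepsilon^2.$$
For the middle term, use $\log n\le3\log d$ if $s\ge n^{1/3}$, and $n\varepsilon^2\ge\sqrt n$ otherwise. By (5.3) and (5.4), all first-stage errors are $O_P(\varepsilon)$.

By rescaling and (3.2), the second net has log-cardinality at most $C/\varepsilon=O(n\tau\varepsilon^2)$. It contains a point with $\mathrm{KL}_\tau=O_P(\tau\varepsilon^2)$. Hence (5.4) gives $\int_0^\tau\log^2(\tilde h/h_0)=O_P(\tau\varepsilon^2)$. Finally, (5.2) and the Cauchy–Schwarz inequality give (5.1). □

Write $(\theta_0,\alpha_0)$ for the true value. In the next lemma we condition on the first two parts of the sample, and assume that the left side of (5.1) is at most $M\varepsilon$.

**LEMMA 5.2.** *For $\kappa\in\{\tau,1\}$ the following hold, with $c$ and $C$ independent of $M$ and $\tau_0$.*

(a) *On $\Theta$, the function $m_\kappa$ and its derivatives of order at most two are bounded by $CI(\kappa+1\{T_1\le\kappa\})$. Also $P(T_1\le\kappa)\le C\kappa$.*

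(b) *For $(\theta_0,\alpha)\in\Theta$, we have $|Em_\kappa(\theta_0,\alpha)|\le C_M\kappa^2(\varepsilon^{2J}+|\alpha-\alpha_0|)$.*

(c) *At $(\theta_0,\alpha_0)$, up to errors of size $C_M\kappa\varepsilon$,*
$$|E\partial_\theta m_\kappa|\in[c\kappa,C\kappa],\qquad E\partial_\alpha m_\kappa\in[c\kappa^2,C\kappa^2].$$

PROOF. (a) If $T_1>\kappa$, every $Y_{1k}$ equals $1$. Since $\sum_kc_k=0$, the sum in (3.3) then vanishes identically in $(\theta,\alpha)$ when $\ell_1=0$. It is smooth in $(\theta,\alpha,\ell)$, and $\ell_1\le K_1\kappa$ when $I=1$. This gives the first bound. The second follows from $P(T_1\le\kappa)\le E\{u\theta_0^{x_1}\Lambda_1(\kappa)\}$.

(b) Write $\Lambda=(\Lambda_j(t_j))_{j\le J}$ and $\Delta=\max_j|\Lambda_j(t_j)-\ell_j|/t_j$, so that $\|\Delta\|_{2J}\le C_M\varepsilon$. Define
$$\mathcal Df=\sum_k\Big(\prod_jc_{k_j}\Big)f(a_{k_1},\dots,a_{k_J}).$$
By the integral formula for divided differences, $\mathcal Df$ is $2^{-J}$ times an average of $\partial_1^2\cdots\partial_J^2f$ over $[0,\max(1,\theta)]^J$. Independence of the subjects given $(u,\mathbf w)$ yields
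$$E\{m_\kappa(\theta_0,\alpha)\mid\mathbf w\}=I\,\mathcal Df_\alpha,\qquad f_\alpha(a)=(1+a^T\ell/\alpha)^{\alpha+2J-1}(1+a^T\Lambda/\alpha_0)^{-\alpha_0}.$$
Each derivative in the $j$th coordinate contributes a factor $\ell_j$ or $\Lambda_j(t_j)$. Hence $I|\partial_\alpha\mathcal Df_\alpha|\le C\kappa^2(1+\Delta)^{2J}$, and it remains to treat $\alpha=\alpha_0$.

Put $N=2J$, $A=1+a^T\ell/\alpha_0$, $B=a^T(\Lambda-\ell)/\alpha_0$ and $g(z)=(1+z)^{-\alpha_0}$. Then $f_{\alpha_0}=A^{N-1}g(B/A)$. For any directional derivative $\partial$,
$$\partial^N\{A^{N-1}g(B/A)\}=A^{-N-1}g^{(N)}(B/A)\,(A\,\partial B-B\,\partial A)^N. \tag{5.5}$$
This is a form of the identity of Bol (1949). To check it, expand $g$ about the current value of $B/A$. The terms of degree below $N$ contribute a polynomial in $a$ of degree below $N$. The term of degree $N$ gives (5.5).

Comparing coefficients in (5.5), we obtain
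$$\partial_1^2\cdots\partial_J^2f_{\alpha_0}=A^{-N-1}g^{(N)}(B/A)\prod_j(A\,\partial_jB-B\,\partial_jA)^2. \tag{5.6}$$
When $I=1$, we have $1+B/A\ge1/A\ge c$ and $|A\,\partial_jB-B\,\partial_jA|\le Ct_j\Delta$. So (5.6) is bounded by $C\kappa^2\Delta^{2J}$, which proves (b). For Cox's model, $f(a)=\exp[a\{\ell_1-\Lambda_1(\kappa)\}]$, and $I|f''|\le C\kappa^2\Delta^2$ directly.

(c) Let $E^\circ$ denote expectation when the failure indicators are generated with $\ell_j$ in place of $\Lambda_j(t_j)$. Let $\phi$ be a first derivative of $m_\kappa$. Given $u$, $\mathbf w$ and the treatments, the mean of $\phi$ is affine in each failure probability $p_j$. By (a), its slope is at most $C$ in $p_1$, and at most $C(\kappa+p_1)$ in the others. Moreover $|p_j-p_j^\circ|\le Cut_j\Delta$, and $p_1^\circ\le Cu\kappa$ when $I=1$. Changing $p_1$ first and then the others gives $|E\phi-E^\circ\phi|\le C_M\kappa\varepsilon$.

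Under $E^\circ$, when the argument of $m_\kappa$ equals the generating parameter, its conditional mean is $I\,\mathcal D(A^{2J-1})=0$. The derivative in the argument is therefore minus the derivative in the generating parameter. Using
$$\psi'(a^T\ell)=-A^{-\alpha_0-1},\qquad \partial_\alpha\psi(a^T\ell)=A^{-\alpha_0}(1-A^{-1}-\log A),$$
we find
$$E^\circ(\partial_\theta m_\kappa\mid\mathbf w)=\frac{I\,(2J-2)!}{2^{J-1}\theta_0(\theta_0-1)}\sum_j\ell_j\prod_{i\ne j}(\ell_i/\alpha_0)^2, \tag{5.7}$$
$$E^\circ(\partial_\alpha m_\kappa\mid\mathbf w)=I\,\mathcal D(A^{2J-1}\log A)=\frac{I\,(2J-1)!}{2^J}\ \overline{A^{-1}}\ \prod_j(\ell_j/\alpha_0)^2 .$$
Here $\overline{A^{-1}}$ is an average of $1/A$. Formula (5.7) also holds for Cox's model. When $I=1$, these expressions have fixed signs and exact orders $\kappa$ and $\kappa^2$. Since $E(\ell_j/t_j+t_j/\ell_j)\le C$, a large $K_1$ ensures that $P(I=1)\ge1/2$. □

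**PROOF OF THEOREM 3.1.** By Lemma 5.1, we may condition as in Lemma 5.2. Let $F=(\bar m_\tau/\tau,\ \bar m_1)$.

By (c), the expected Jacobian of $F$ at the truth has bounded entries. Its diagonal entries are bounded away from zero, and its upper right entry is at most $C\tau_0+o(1)$ in absolute value. Choose $\tau_0$ so that this matrix has a bounded inverse.

By (a), $F$ and its first derivatives at any fixed point have standard deviations $O\{(n\tau)^{-1/2}\}$. Its second derivatives are $O_P(1)$ uniformly on $\Theta$. By (b) and (3.2),
$$F(\theta_0,\alpha_0)=O_P\{\rho_n(s)+\varepsilon^{2J}\}=o_P(1).$$
The inverse function theorem now applies. With probability arbitrarily close to one, $F$ has exactly one zero in a ball of fixed radius about the truth, and that zero has error $O_P\{\rho_n(s)+\varepsilon^{2J}\}$. It is $(\hat\theta,\hat\alpha)$, because the preliminary estimate is consistent.

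To sharpen the bound for $\hat\theta$, consider $(\bar m_\tau-Em_\tau)(\theta_0,\alpha)$ as a function of $\alpha$. Its supremum norm is at most its absolute value at $\alpha_0$ plus the integral of its absolute derivative. By (a), this is $O_P\{(\tau/n)^{1/2}\}$. Thus (b) gives
$$\tau^{-1}\bar m_\tau(\theta_0,\hat\alpha)=O_P\{(n\tau)^{-1/2}+\tau\varepsilon^{2J}+\tau|\hat\alpha-\alpha_0|\}=O_P\{\rho_n(s)\}.$$
We have $\bar m_\tau(\hat\theta,\hat\alpha)=0$, and $|\partial_\theta\bar m_\tau|/\tau$ is bounded below near the truth. The mean value theorem gives $\hat\theta-\theta_0=O_P\{\rho_n(s)\}$. □

We turn to the construction behind Theorem 3.2. From now on, $0<\varepsilon\le1/24$ and $0<b\le\tau\le1$ are free parameters. We compare $\theta=2$ with $\theta=2+b$.

Let $p_0=1/2$ be the uniform density on $[-1,1]$. Fix a $C^\infty$ probability density $p$ with compact support in $(-1,1)$. With $z=\sum_jv_j(1+\varepsilon y_j)$, define
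$$\Phi(v)=\int\psi(z)\prod_jp_0(y_j)\,dy,\qquad \Psi(v)=\int\psi^{(2J)}(z)\prod_jp(y_j)\,dy.$$
On bounded subsets of $[0,\infty)^J$, the function $\Psi$ is bounded away from zero, uniformly in $\varepsilon$. Below, $\nu$ ranges over $\{0,1,2\}^J\setminus\{0\}$, and $A_\nu=\{j:\nu_j\ge1\}$.

The first step shows that adding a multiple of $v^\nu\Psi(v)$ to $\Phi(v)$ costs at most a factor $\varepsilon^{-2J}$ in the mixing density.

**LEMMA 5.3.** *For each $\nu$,*
$$v^\nu\Psi(v)=\varepsilon^{-2J}\int\psi(z)G_\nu(y)\,dy,$$
*where $G_\nu$ is a sum of at most $C$ products $\prod_jg_j(y_j)$. Each factor $g_j$ either equals $p_0$, or has integral zero and $C^1[-1,1]$ norm at most $C$. The second alternative holds whenever $j\in A_\nu$.*

PROOF. In the frailty model, $\psi^{(k)}(z)$ is a nonzero multiple of $(\alpha+z)^{-\alpha-k}$. With $m=2J-|\nu|$,
$$(\alpha+z)^{-\alpha-2J}=\alpha^{-m}(\alpha+z)^{-\alpha-|\nu|}\Big(1-\frac z{\alpha+z}\Big)^m .$$
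Expand the last factor, and then the powers of $z$ in the numerators. For suitable constants $c_{\nu\mu}$, this gives
$$v^\nu\psi^{(2J)}(z)=\sum_{\mu\ge\nu,\ |\mu|\le2J}c_{\nu\mu}\,v^\mu\psi^{(|\mu|)}(z)\prod_j(1+\varepsilon y_j)^{\mu_j-\nu_j}.$$
For Cox's model the same formula holds with the single term $\mu=\nu$.

Substitute $v^\mu\psi^{(|\mu|)}(z)=\varepsilon^{-|\mu|}\partial_y^\mu\psi(z)$, and integrate by parts against $\prod_jp(y_j)$. The $j$th factor becomes
$$(-\partial)^{\mu_j}\{(1+\varepsilon y)^{\mu_j-\nu_j}p(y)\}.$$
It has integral zero if $\mu_j\ge1$. Otherwise it equals $p$, which we split as $p_0+(p-p_0)$. Absorb the bounded constant $c_{\nu\mu}\varepsilon^{2J-|\mu|}$ into a factor with $j\in A_\nu$. □

The second step expresses a change of treatment effect through these functions. Call a function of $t$ *regular* if it is smooth on a fixed neighborhood of $[0,1]^J$, with derivatives of each order bounded uniformly in $\varepsilon$ and $b$. For $a\in\{0,1,2\}^J$, let $a^+$ be $a$ with each entry $2$ replaced by $2+b$. Write $at=(a_jt_j)_{j\le J}$.

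**LEMMA 5.4.** *There are functions $R_\nu$, depending only on $(t_j)_{j\in A_\nu}$, such that*
$$\Phi(a^+t)=\Phi(at)+\Psi(at)\sum_\nu a^\nu R_\nu(t),\qquad a\in\{0,1,2\}^J,\quad t\in[0,1]^J. \tag{5.8}$$
*For regular functions $F_\nu$ and $F_{\nu B}$ of the same variables as $R_\nu$,*
$$R_\nu(t)=bF_\nu(t)\prod_{j\in A_\nu}t_j,\qquad \frac{R_\nu(t)}{t^\nu}=\sum_{\emptyset\ne B\subset A_\nu}F_{\nu B}(t)\prod_{j\in B}\frac b{t_j}. \tag{5.9}$$

PROOF. For a function on $\{0,1,2\}$, let $L_k$ extract the coefficient of $a^k$ in its quadratic interpolant. Put $F(v,e)=\{\Phi(v+e)-\Phi(v)\}/\Psi(v)$, and define
$$R_\nu(t)=(L_{\nu_1}\otimes\cdots\otimes L_{\nu_J})\big[a\mapsto F(at,\ a^+t-at)\big].$$
The constant coefficient of the interpolant is $F(0,0)=0$, so (5.8) holds. Since $L_0$ is evaluation at zero, $R_\nu$ does not depend on $t_j$ for $j\notin A_\nu$.

The function $R_\nu/b$ is regular, because $F(v,0)=0$. It vanishes when $t_j=0$ for some $j\in A_\nu$, because the interpolated function is then constant in $a_j$. Dividing successively by these $t_j$ gives the first part of (5.9).

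For the second part, work in one coordinate with $k\in\{1,2\}$. The functional $L_k$ annihilates polynomials of degree below $k$. For any smooth $f$, Taylor's formula gives
$$\begin{aligned}t^{-k}L_k\big[f(at,\ bt1\{a=2\})\big]&=L_k\Big[a^k\int_0^1(1-\sigma)^{k-1}\partial_v^kf(\sigma at,0)\,d\sigma\Big]\\&\quad+\frac bt\ t^{2-k}L_k[1\{a=2\}]\int_0^1\partial_ef(2t,\sigma bt)\,d\sigma .\end{aligned}$$
This is a regular function plus $b/t$ times a regular function. Apply it to $F$ in every coordinate of $A_\nu$. The term with no factor $b/t_j$ involves only $F(\cdot,0)$, and so vanishes. □

The third step realizes (5.8), away from time zero, by an actual stochastic process. Let $U_1,\dots,U_J$ be independent and uniform on $[-1,1]$.

**LEMMA 5.5.** *Let $b=\tau\varepsilon^{2J}/C_1$, where $C_1$ is a sufficiently large constant. There are exchangeable $C^1$ processes $\xi_1,\dots,\xi_J$ with*
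$$\sup_t|\xi_j(t)-U_j|\le1/4,\qquad \int_0^1|\xi_j'|\le C_0,$$
*for an absolute constant $C_0$, and with the following property. Let $Q$ and $Q^+$ be the marginal laws of $O$ under the hazards*
$$u\,2^{x_j}\{1+\varepsilon\xi_j(t)\}\qquad\text{and}\qquad u\,(2+b)^{x_j}(1+\varepsilon U_j),$$
*respectively. Then $\chi^2(Q,Q^+)\le Cb^2\tau$. If instead $b=\tau^{J+1}\varepsilon^{2J}/C_1$, we can also arrange that $\sup_t|\xi_j'(t)|\le C_0$.*

PROOF. Fix a smooth function $\zeta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Put $\zeta_\nu(t)=\prod_{j\in A_\nu}\zeta(t_j/\tau)$ and
$$\pi_t(y)=\prod_jp_0(y_j)+\varepsilon^{-2J}\sum_\nu\zeta_\nu(t)\frac{R_\nu(t)}{t^\nu}G_\nu(y).$$
We shall construct paths $y_j(\cdot)$ such that $(y_1(t_1),\dots,y_J(t_J))$ has density $\pi_t$ for every $t\in[0,1]^J$.

*Separation of variables.* For $f\in C^2[0,1]$, define
$$\|f\|_*=|f(0)|+\int_0^1\{|f'(t)|+t|f''(t)|\}\,dt .$$
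This norm bounds both $|f(t)|$ and $t|f'(t)|$.

By (5.9) and $b\le\tau$, the function $\zeta_\nu R_\nu/t^\nu$ is $b/\tau$ times a finite sum of terms $F(t)\prod_{j\in A_\nu}k_j(t_j/\tau)$. Here $F$ is a regular function of $(t_j)_{j\in A_\nu}$, and each $k_j(r)$ is $\zeta(r)$ or $\zeta(r)/r$. For both choices, $k$ and $rk'$ are bounded, and $|k'|+r|k''|$ is bounded and integrable on $(0,\infty)$. It follows that
$$\|k(t/\tau)\cos lt\|_*+\|k(t/\tau)\sin lt\|_*\le C(1+l^2). \tag{5.10}$$

Extend each $F$ smoothly with period $2\pi$ in each of its variables, and expand it in a real Fourier series. The coefficients decay faster than any power, uniformly in $\varepsilon$ and $b$. Using Lemma 5.3 and rescaling the factors, we obtain
$$\pi_t(y)=\prod_jp_0(y_j)+\sum_{i\ge1}q_i\prod_{j\in B_i}f_{ij}(t_j)g_{ij}(y_j)\prod_{j\notin B_i}p_0(y_j), \tag{5.11}$$
where each $B_i$ is nonempty and
$$\|f_{ij}\|_*\le1,\qquad \int g_{ij}=0,\qquad |g_{ij}|+|g_{ij}'|\le\frac1{20},\qquad q_i\ge0,\qquad \sum_iq_i\le\frac{Cb}{\tau\varepsilon^{2J}}.$$
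A large $C_1$ makes $\sum_iq_i\le1$.

*The paths.* Independently of the $U_j$, choose index $i$ with probability $q_i$, and no index with the remaining probability. If no index is chosen, or if $j\notin B_i$, set $y_j(t)=U_j$. Given $i$, choose signs $(\sigma_j)_{j\in B_i}$ uniformly among those with product $1$. For $j\in B_i$, define $y_j(t)$ by
$$y_j(t)+2\sigma_jf_{ij}(t)\int_{-1}^{y_j(t)}g_{ij}=U_j. \tag{5.12}$$
As a function of $y_j$, the left side fixes $\pm1$ and has derivative in $[0.9,1.1]$. So $y_j(t)$ is well defined, with conditional density $p_0+\sigma_jf_{ij}(t)g_{ij}$. Every nonempty proper subproduct of the signs has mean zero. Averaging over the signs and the index therefore gives exactly the joint density (5.11).

Put $\xi_j=y_j+ty_j'$. The integral in (5.12) is at most $1/20$ in absolute value. Hence $|y_j-U_j|\le1/10$ and $|y_j'|\le|f_{ij}'|/9$, so that $|\xi_j-U_j|\le1/4$. Differentiating again and using $t|f_{ij}'|\le1$ gives
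$$|\xi_j'|\le C_0(|f_{ij}'|+t|f_{ij}''|), \tag{5.13}$$
and so $\int|\xi_j'|\le C_0$.

*The outcomes.* We have $\int_0^t(1+\varepsilon\xi_j)=t\{1+\varepsilon y_j(t)\}$. Put $a_j=2^{x_j}$. By Lemma 5.3, the joint survival function under $Q$, given the treatments, is
$$S(t)=\int\psi\Big\{\sum_ja_jt_j(1+\varepsilon y_j)\Big\}\pi_t(y)\,dy=\Phi(at)+\Psi(at)\sum_\nu a^\nu\zeta_\nu(t)R_\nu(t).$$
Under $Q^+$ it is $S^+(t)=\Phi(a^+t)$. By (5.8) and (5.9),
$$S^+(t)-S(t)=b\,\Psi(at)\sum_\nu a^\nu F_\nu(t)\Big\{\prod_{j\in A_\nu}t_j-\prod_{j\in A_\nu}t_j\zeta(t_j/\tau)\Big\}. \tag{5.14}$$

When the set of failed subjects is $B$, the density of the observed times is $(-1)^{|B|}(\prod_{j\in B}\partial_j)S$, evaluated with $t_j=1$ for $j\notin B$. Under $Q^+$ these densities are bounded below. The function $t\zeta(t/\tau)$ has a bounded first derivative, and no variable is differentiated twice. By (5.14), the two densities thus differ by at most $Cb$. They agree unless some subject fails before $\tau$, which is a set of measure at most $C\tau$. Therefore $\chi^2(Q,Q^+)\le Cb^2\tau$.

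Now permute the pairs $(\xi_j,U_j)$ at random to make them exchangeable. The bound survives, since $Q^+$ is permutation invariant and $\chi^2$ is convex.

For the last assertion, replace the integral in $\|\cdot\|_*$ by a supremum. Bound (5.10) acquires a factor $1/\tau$, so that $\sum_iq_i\le Cb/(\tau^{J+1}\varepsilon^{2J})$. Then (5.13) bounds $\sup_t|\xi_j'|$. □

Both lower bounds use two standard facts. First, suppose that two mixtures over the parameter set have values of $\beta$ differing by $\eta$, and are within total variation $1/3$. Then under one of them any estimator errs by at least $\eta/2$ with probability at least $1/3$.

Second, suppose that $O$ has the same marginal law $Q$ for all $\boldsymbol\gamma$ in the support of a prior. Let $\mathcal L_{\boldsymbol\gamma}$ be the density of $(\mathbf w,O)$ with respect to $P_{\mathbf w}\otimes Q$. Then the mixture $\bar P$ of the $n$-sample laws satisfies
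$$1+\chi^2\{\bar P,(P_{\mathbf w}\otimes Q)^n\}=E_{\boldsymbol\gamma,\boldsymbol\gamma'}\Big\{\int\mathcal L_{\boldsymbol\gamma}\mathcal L_{\boldsymbol\gamma'}\,d(P_{\mathbf w}\otimes Q)\Big\}^n, \tag{5.15}$$
where $\boldsymbol\gamma$ and $\boldsymbol\gamma'$ are independent draws from the prior.

**PROOF OF THEOREM 3.2.** Put $r=\log d/n$. If $nr^{2J}\le1$, both claimed rates are of order $n^{-1/2}$. In that case take independent time-constant random signs as covariates, with $\boldsymbol\gamma=0$ and $h_0=1$. Compare $\theta=2$ with $\theta=2+cn^{-1/2}$. The $\chi^2$ divergence per group is at most $Cc^2/n$, which suffices for small $c$.

Suppose now that $nr^{2J}>1$. Take $\varepsilon=c\sqrt r$, with $c$ small, and $\tau=(nr^{2J})^{-1/3}$. Let $b=\tau\varepsilon^{2J}/C_1$. Then $b\asymp\rho_n(1)$, and Lemma 5.5 gives
$$n\chi^2(Q,Q^+)\le Cc^{4J}. \tag{5.16}$$

Let $\mathbf w$ have independent columns of two types, with at least $\lfloor d/2\rfloor$ of each. A column of the first type is distributed as $\{\omega_j(t)-\bar\omega(t)\}_{j,t}$, where
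$$\omega_j(t)=\varepsilon^{-1}\log\{1+\varepsilon\xi_j(t)\},\qquad \bar\omega(t)=E\omega_j(t).$$
By exchangeability, $\bar\omega$ does not depend on $j$. The second type is defined in the same way, with $U_j$ in place of $\xi_j(t)$. For both types $|\omega_j(t)-U_j|\le1/3$. The coordinates are therefore bounded by $3$ and have variance at least $(3^{-1/2}-1/3)^2>1/20$. Independence and Hoeffding's lemma give Condition C.

Under the first hypothesis, let $\theta=2$ and $h_0=\exp(\varepsilon\bar\omega)$. Let $\boldsymbol\gamma$ have the single nonzero entry $\varepsilon$, at a uniformly chosen column of the first type. Under the second hypothesis, let $\theta=2+b$ and use the second type throughout. Conditions A and B hold for large $n$. The law of $\mathbf w$ is the same under both hypotheses, and the marginal laws of $O$ are $Q$ and $Q^+$.

Under either hypothesis, the conditional density of $O$ given $\mathbf w$ is
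$$2^{-J}\Big|\psi^{(\sum_j\delta_j)}\Big\{\sum_j\theta^{x_j}\Lambda_j(Z_j)\Big\}\Big|\prod_j\{\theta^{x_j}\Lambda_j'(Z_j)\}^{\delta_j}.$$
It is uniformly within a factor $1+O(\varepsilon)$ of its value at $\Lambda_j(t)=t$. Hence $|\mathcal L_{\boldsymbol\gamma}-1|\le C\varepsilon$.

Under the product measure, given $O$, the likelihood ratios for different columns are independent with mean one. So the inner integral in (5.15) equals $1$ for different columns, and is at most $1+C\varepsilon^2$ for the same column. The divergence in (5.15) is thus at most
$$\frac{(1+C\varepsilon^2)^n-1}{\lfloor d/2\rfloor}\le\frac{d^{Cc^2}-1}{\lfloor d/2\rfloor}.$$
This tends to zero with $c$, uniformly in $d\ge2$. By (5.16) and the triangle inequality, the two mixtures are within total variation $1/3$ when $c$ is small. Their values of $\beta$ differ by $\log(1+b/2)\asymp\rho_n(1)$. This proves (i).

For (ii), take $\tau=(nr^{2J})^{-1/(2J+3)}$ and $b=\tau^{J+1}\varepsilon^{2J}/C_1$. Then (5.16) still holds, the paths are Lipschitz by Lemma 5.5, and $b\asymp n^{-1/2}(nr^{2J})^{1/(4J+6)}$. □

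**PROOF OF THEOREM 3.3.** Put $r=s\log d/n$. If $nr^2\le1$, the comparison with $\boldsymbol\gamma=0$ used above suffices, for any correlation time. Otherwise take
$$\varepsilon=c\sqrt r,\qquad \tau=c(nr^2)^{-1/3},$$
with $c$ small, and give each coordinate the covariance $\exp(-|t-t'|/\tau)$.

Under the first hypothesis, let $\theta=2$, $h_0=\exp(-\varepsilon^2/2)$ and $\boldsymbol\gamma=\varepsilon s^{-1/2}1_B$. Here $B$ is a uniformly chosen subset of $\{1,\dots,d\}$ of size $s$. Then $X=\boldsymbol\gamma^T\mathbf w_1/\varepsilon$ has the same law as one coordinate. We show that the marginal hazard in each arm is almost constant. This is a quantitative form of quasi-stationarity [see Aalen and Gjessing (2001)].

Put $V(y)=\exp(\varepsilon y-\varepsilon^2/2)$, and let $a=2^{x_1}\in\{1,2\}$. On $L^2$ of the standard normal law, the operator $\mathcal N=-\partial^2+y\partial$ has simple eigenvalues $0,1,2,\dots$. Let $\mathcal H=\mathcal N/\tau+aV$, defined as a sum of nonnegative quadratic forms. By the Feynman–Kac formula, the survival function in arm $a$ is
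$$E\exp\Big\{-a\int_0^tV(X)\Big\}=\langle1,e^{-t\mathcal H}1\rangle=\int e^{-\lambda t}\,\mu(d\lambda),$$
where $\mu$ is the spectral measure of $\mathcal H$ at the constant function $1$.

We have $(\mathcal H-a)1=a(V-1)$, and this function lies in the form domain. Hence $\mu$ has mean $a$ and variance $a^2(e^{\varepsilon^2}-1)$. Its third central moment is
$$a^2E(V')^2/\tau+a^3E(V-1)^3=a^2\varepsilon^2e^{\varepsilon^2}/\tau+O(\varepsilon^4).$$
Since $\mathcal H\ge\mathcal N/\tau$, the min–max principle leaves at most one spectral point below $1/\tau$. There is one, say $\lambda_a\le a$, because $\mu$ has mean $a<1/\tau$.

Let $M_k=\int_{[1/\tau,\infty)}(\lambda-a)^k\,d\mu$. Then
$$(1-M_0)(a-\lambda_a)=M_1,\qquad M_k\le\frac{\tau M_{k+1}}{1-a\tau},\qquad M_2\le C\varepsilon^2.$$
Thus $M_0=O(\tau^2\varepsilon^2)$ and $a-\lambda_a=O(\tau\varepsilon^2)$. Subtracting the contribution of $\lambda_a$ from the central moments gives
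$$M_2=a^2\varepsilon^2\{1+O(\varepsilon^2)\},\qquad M_3=a^2\varepsilon^2\tau^{-1}\{1+O(\varepsilon^2)\}.$$
The Cauchy–Schwarz inequality gives $M_1\ge M_2^2/M_3$. Combining this with the upper bound on $M_1$, we get
$$\lambda_a=a-a^2\varepsilon^2\tau\{1+O(\varepsilon^2+\tau)\}. \tag{5.17}$$

Under the second hypothesis, take $\boldsymbol\gamma=0$, $h_0=\lambda_1$ and $\theta=\lambda_2/\lambda_1$. By (5.17), the two values of $\beta$ differ by an amount of exact order $\varepsilon^2\tau\asymp\rho_n(s)$.

In arm $a$, the $L^2[0,1]$ distance between the two marginal failure densities is at most
$$\int_{[1/\tau,\infty)}\sqrt\lambda\,d\mu+CM_0\le C\tau^{3/2}\varepsilon^2 .$$
The two censoring probabilities differ by at most $M_0$. Under the second hypothesis, the density and the censoring probability are bounded below. So the marginal laws $Q$ and $Q^+$ of $O$ satisfy
$$n\chi^2(Q,Q^+)\le Cn\tau^3\varepsilon^4\le Cc^7. \tag{5.18}$$

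It remains to hide $B$. The conditional density of $O$ given $X$ is
$$\tfrac12\{aV(X(Z_1))\}^{\delta_1}\exp\Big\{-a\int_0^{Z_1}V(X)\Big\}.$$
For each fixed value of $O$, its variance is $O(\varepsilon^2)$, since $\|V-1\|_2=O(\varepsilon)$, and its mean is bounded below. Thus $\mathcal L_{\boldsymbol\gamma}$ has variance $O(\varepsilon^2)$ given $O$ under the product measure.

For two supports, the processes $X$ and $X'$ satisfy $X'=\varrho X+(1-\varrho^2)^{1/2}X''$. Here $\varrho=|B\cap B'|/s$, and $X''$ is an independent copy of $X$. By Mehler's formula, the $k$th Hermite component of a square-integrable functional contributes $\varrho^k$ times its variance to the covariance between its values at $X$ and $X'$. So the inner integral in (5.15) is at most $1+C\varepsilon^2\varrho$.

The mean of a convex function of a hypergeometric variable is at most that for the corresponding binomial variable [Hoeffding (1963), Theorem 4]. Since $d\ge s^3$, the right side of (5.15) is at most
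$$E\,d^{Cc^2|B\cap B'|}\le\Big\{1+\frac sd(d^{Cc^2}-1)\Big\}^s\le\exp\{d^{-1/3}(d^{Cc^2}-1)\}.$$
This tends to $1$ as $c\to0$, uniformly in $d$. The law of the data under the second hypothesis is $(P_{\mathbf w}\otimes Q^+)^n$. With (5.18), the two hypotheses are therefore within total variation $1/3$ for small $c$, and (2.1) follows. □
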